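# The Minimum ADC Rate for Estimating Sparse OFDM Channels with Off-Grid Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*— An OFDM transmitter with a fast DAC can probe a multipath channel at a resolution far beyond the rate of the receiver ADC. We determine how slow the ADC can be when the delays are real numbers. The channel has $S$ paths, with independent uniform delays in a window of $\tilde N$ DAC periods and i.i.d. centered sub-Gaussian gains of known law. The SNR $\rho$ is fixed, $\tilde N/S\to\infty$, and $S\ge\log(\tilde N/S)$. For gains bounded away from zero, there is a sharp threshold at $\kappa^*S\log(\tilde N/S)$ equally spaced samples. The constant $\kappa^*$ is explicit and equals $1/\log(1+\rho)$ for equal-power paths. Below the threshold, every pilot and estimator has an error proportional to the channel energy. Above it, one pilot symbol on $N$ subcarriers and an $O(N\log^2N)$ estimator achieve mean square error $(7/6+\varepsilon)S\sigma^2$, where $\sigma^2$ is the noise variance. If the gains have a $C^1$ density, no pilot and estimator can improve the constant $7/6$. For laws with arbitrarily weak paths, including Rayleigh fading, we show that the critical constant for small error is $1/\log\rho$ to first order as $\rho\to\infty$.**

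## I. Introduction

A multipath channel is described by a few delays and gains, so the cost of measuring it should depend mainly on the number of paths. Meng, Yin, Li, Nguyen and Han [1] exploited this with a digital-to-analog converter (DAC) of rate $N$ and an analog-to-digital converter (ADC) of rate $M\ll N$. For $S$ paths on the DAC grid, they proved that $M=O(S^2\log(N/S))$ suffices. They also compared their estimator numerically with a Cramér-Rao lower bound (CRLB) that assumes known delays. Their proposal raises a design question: over all pilots and estimators, what is the slowest usable ADC, and how accurate can the estimate be?

For on-grid delays, the sufficient rate was lowered to $O(S\log^2S\log^2N)$ in [2]. With random sampling times and $S\lesssim\sqrt{N/\log N}$, it is $O(S\log(N/S))$ [3]. Sharp constants are known for i.i.d. Gaussian matrices with exhaustive search [4], [5], and exhaustive search can attain the known-support CRLB [6]. On such matrices, with equal amplitudes, message passing exceeds the optimal sample count by the factor $(1+1/\rho)\log(1+\rho)$ [7], which is about 7 at 30 dB. Spatial coupling closes gaps of this kind for matrices with independent entries [8]–[10]. Structured versions were studied numerically in [11], [12].

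Physical delays do not lie on a grid. Subspace methods recover them from few noiseless samples [13]. Convex optimization recovers separated components with random signs from $O(S\log S\log N)$ random samples [14]. Cramér-Rao bounds for such models are studied in [15], [16]. To our knowledge, no sharp sample threshold has been proved for a growing number of off-grid paths at a fixed signal-to-noise ratio (SNR), even with unrestricted measurements and computation.

We obtain this threshold for the architecture of [1]. Let $M\sim\kappa S\log(\tilde N/S)$, where $\tilde N$ is the delay spread. In the random channel model and asymptotic regime of Section II, with $\kappa^*$ defined in (4), we prove the following.

1. If $\kappa>\kappa^*$, a designed pilot and a near-linear-time estimator achieve mean square error (MSE) at most $(7/6+\varepsilon)S\sigma^2=o(S)$ (Theorem 1).
2. If $\kappa<\kappa^*$, every pilot and estimator has MSE of order $S$ (Theorem 2).
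3. For gains with a $C^1$ density, the constant $7/6$ is optimal. The unit-amplitude pilots of [1] cannot go below $3/2$ (Theorem 3).

Thus, for equal-power paths, the attainable resolution is $\tilde N/S=(1+\rho)^{(1+o(1))M/S}$. For Rayleigh fading $\kappa^*=\infty$, and Corollary 1 identifies the threshold for small error at high SNR.

Section II gives the model. Section III constructs the pilot, and Section IV analyzes the estimator. Section V proves the lower bounds, and Section VI concludes.

## II. OFDM System Model

Let $N=LM$ with $L$ an integer. Vectors in $\mathbb C^N$ are indexed by the subcarriers $-N/2\le f<N/2$, and inner products are linear in the first argument. The channel is

$$H=\sum_{p=1}^Sa_pD_{\tau_p},\qquad D_\tau(f)=N^{-1/2}e^{-2\pi\mathrm if\tau/N}.\tag{1}$$

The vectors $D_0,\dots,D_{N-1}$ form an orthonormal basis, and $\langle v,D_j\rangle$ is the $j$th *tap* of $v$. Primes on $D_\tau$ denote derivatives in $\tau$. Distances between delays are taken modulo $N$.

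The transmitter sends a pilot $\mathbf X$ with $\sum_f|\mathbf X(f)|^2\le N$. The receiver keeps every $L$th sample of the circular convolution. After normalization and an $M$-point DFT, it has

$$Y_k=(AH)_k+\xi_k,\qquad (AH)_k=\sum_{f\equiv k\ (\mathrm{mod}\ M)}\mathbf X(f)H(f).\tag{2}$$

We call $k\in\mathbb Z_M$ a *bin*. The $\xi_k$ are i.i.d. $\mathcal{CN}(0,\sigma^2)$ with $\sigma^2=S/(\rho M)$, so $\rho$ is the SNR per sample at full power. Two assumptions hold throughout.

**(A1)** All gains and delays are independent. The delays are uniform on $[0,\tilde N)$, where $\tilde N\le N$ is a multiple of $L$. The gains have a fixed known law with $\mathbb Ea=0$, $\mathbb E|a|^2=1$, $\mathbb P(a=0)=0$, and $\mathbb Ee^{c|a|^2}<\infty$ for some $c>0$.

**(A2)** We consider a sequence of systems with $\rho$ fixed and

$$\ell:=\log(\tilde N/S)\to\infty,\qquad S\ge\ell,\qquad M/(S\ell)\to\kappa\in(0,\infty).$$

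Let $\mathrm{MSE}^*$ be the infimum of $\mathbb E\|\hat H-H\|^2$ over all pilots and estimators. The zero estimator has MSE $S$.

Since $L$ divides $\tilde N$, cross terms within a bin vanish on averaging over a uniform delay. Hence

$$\mathbb E\|AD_\tau\|^2\le1,\qquad \mathbb E\|AD'_\tau\|^2=\frac1N\sum_f\Big(\frac{2\pi f}N\Big)^2|\mathbf X(f)|^2\le\pi^2.\tag{3}$$

Let $Q(u)=\inf\{x:\mathbb P(|a|^2\le x)\ge u\}$ and $G(u)=\int_0^uQ$. Thus $G(u)$ is the share of energy in the weakest fraction $u$ of the paths. Define

$$\Phi(u)=\kappa\log(1+\rho G(u))-u,\qquad \kappa^*=\sup_{0<u\le1}\frac{u}{\log(1+\rho G(u))}.\tag{4}$$

Let $u_*$ be the largest minimizer of $\Phi$ on $[0,1]$. The constant $\kappa^*$ is finite exactly when $|a|$ is bounded away from zero. It equals $1/\log(1+\rho)$ when $|a|=1$.

We write $\lambda=\log\ell$, and call a quantity *negligible* if it is $O(\ell^{-b})$ for every fixed $b$. Constants $C,c$ may depend on $\kappa$, $\rho$, the gain law and fixed design parameters. Inequalities are asserted for all sufficiently large $\ell$. By (A2),

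$$\sigma^2\ell\to1/(\rho\kappa),\qquad M\ge c\ell^2,\qquad L\ge ce^\ell/\ell.$$

## III. Compressive Sensing and Pilot Design

### A. Motivation

A matched filter treats all other paths as noise. To do better, the pilot should make some paths easy to detect, so that cancelling them exposes the next ones.

Circular convolution gives no preference among delays that differ by a multiple of $L$. However, the slow ADC makes the *sampling phase* $\tau\bmod L$ visible. We therefore order the paths by sampling phase and let each bin hear only a short range of phases. We also move the pilot power toward the band edges, where it is most informative about delays.

### B. Background

For fixed $\omega\in C_c^\infty(\mathbb R)$, Poisson summation gives

$$\Big|\frac1N\sum_{f\in\mathbb Z}\omega(f/N)e^{2\pi\mathrm ifx/N}\Big|\le C_\omega(1+|x|)^{-3},\qquad |x|\le N/2.\tag{5}$$

On a unit interval, $\sup|F|^2\le2\int(|F|^2+|F'|^2)$. Parseval's identity and duality then give

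$$\sum_{j=0}^{N-1}\sup_{\tau\in[j,j+1]}|\langle v,D_\tau\rangle|^2\le C\|v\|^2,\qquad \Big\|\sum_pb_pD_{x_p}\Big\|^2\le C\sum_j\Big(\sum_{x_p\in[j,j+1)}|b_p|\Big)^2.\tag{6}$$

Both bounds persist when a bounded frequency multiplier is applied to $D_\tau$. Differentiation is such a multiplier, of norm at most $\pi$.

If the $x_p$ are at least $\ell$ apart, we also have the large sieve inequality

$$\Big\|\sum_p(b_pD_{x_p}+\tilde b_pD'_{x_p})\Big\|^2\le(1+o(1))\sum_p\Big(|b_p|^2+\frac{\pi^2}3|\tilde b_p|^2\Big).\tag{7}$$

To see this, majorize the indicator of $[-\frac12,\frac12]$ by an even $\omega\in C_c^\infty$ and expand the square. By (5), the terms with $p\ne p'$ have row sums $o(1)$. The diagonal coefficients tend to $\int\omega$ and $4\pi^2\int x^2\omega$, and the mixed diagonal terms vanish. Finally, let $\omega$ approach the indicator.

We use the Hoeffding, Chernoff, bounded-differences, symmetrization and contraction inequalities in their standard forms [17], together with the following facts.

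*Lemma 1 ([17], [18]):*

(i) If $\mathsf n$ is centered circular Gaussian with covariance at most $b^2I$, and $F$ is 1-Lipschitz, then $\mathbb P(F(\mathsf n)>\mathbb EF(\mathsf n)+x)\le e^{-x^2/b^2}$. The same tail bound holds for the supremum of the modulus of a bounded centered circular Gaussian process with variances at most $b^2$.

(ii) If $F$ is a convex 1-Lipschitz function of independent random vectors, each confined to a set of diameter at most $b$, then $\mathbb P(F>\operatorname{median}F+x)\le2e^{-x^2/(4b^2)}$.

### C. Pilots Coupled Along the Sampling Phase

Fix integers $B\ge w\ge2$, and put $R=B+w-1$ and $\beta=B/R<1$. A delay $\tau$ belongs to *group* $z(\tau)=1+\lfloor B\{\tau/L\}\rfloor$, where braces denote the fractional part. The group *boundaries* are the multiples of $L/B$.

We use three families of orthogonal projections:

- $P_k$ projects onto the subcarriers of bin $k$.
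- $\Pi^{(j)}$ projects onto the taps congruent to $j$ modulo $L$.
- $\Pi_z$ projects onto the taps of group $z$.

The $P_k$ are the spectral projections of the delay by $L$, so they commute with the other two families. Also $\|P_kD_\tau\|^2=1/M$. Consequently, every vector $v$ satisfies

$$\sum_k|\langle P_kv,D_j\rangle|^2\le\|\Pi^{(j)}v\|^2/M.\tag{8}$$

If the nonzero taps of $v$ have distinct residues modulo $L$, then

$$\|P_k\Pi_zv\|^2=\|\Pi_zv\|^2/M.\tag{9}$$

Let $V_{r,z}=(B/w)\mathbf 1\{z\le r\le z+w-1\}$. Independently for each bin, draw a uniform label $r_k\in\{1,\dots,R\}$ and then a vector

$$X_k\sim\mathcal{CN}(0,C_k),\qquad C_k=\sum_{z=1}^BV_{r_k,z}P_k\Pi_z.$$

Fix a real even $W\in C_c^\infty(-\frac12,\frac12)$ with $\int W^2=1$. Define the pulse $\varphi_\tau(f)=c_NW(f/N)D_\tau(f)$, where $c_N\to1$ makes $\|\varphi_\tau\|=1$. The pilot is

$$\mathbf X(f)=c_NW(f/N)\overline{X_k(f)},\qquad f\equiv k\pmod M.\tag{10}$$

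Then (2) becomes

$$Y_k=\langle g,X_k\rangle+\xi_k,\qquad g=\sum_pa_p\varphi_{\tau_p}.$$

Since $\mathbb EC_k=\beta P_k$, the pilot energy has mean $\beta N$. It is a sum of $M$ independent terms with second moments $O(L^2)$. The power constraint therefore holds with probability $1-O(1/M)$.

The autocorrelation $\Gamma(x)=\langle\varphi_0,\varphi_x\rangle$ is real and even. By Poisson summation, $\Gamma$ and its derivatives approach those of $\int W(y)^2e^{2\pi\mathrm ixy}dy$ uniformly on $|x|\le N/2$. On that range,

$$|\Gamma(x)|\le1-c\min(x^2,1),\qquad \mu:=-\Gamma''(0)=\|\varphi'_\tau\|^2\to4\pi^2\int y^2W(y)^2dy.\tag{11}$$

Concentrating $W$ near $\pm\frac12$ makes the limit of $\mu$ arbitrarily close to $\pi^2$.

### D. The Cancellation Schedule

Fix $\delta>0$. Set $u_z^0=1$ for $1\le z\le B$, and $u_z^t=0$ for all other integers $z$ and all $t$. For $1\le z\le B$, define recursively

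$$I_r^t=1+2\rho\delta+\frac\rho w\sum_{y=r-w+1}^rG(u_y^t),\qquad s_z^t=\frac\beta w\sum_{r=z}^{z+w-1}\frac1{I_r^t},\qquad u_z^{t+1}=\mathbb P\Big(|a|^2\le\frac{(1+\delta)^2}{\rho\kappa s_z^t}\Big).\tag{12}$$

Here $u_z^t$ tracks the fraction of undetected paths, and $I_r^t$ the interference level. By induction, $u_z^t$ is nonincreasing in $t$ and $s_z^t$ is nondecreasing. Distribution functions are right-continuous, so the limits $u_z^\infty,s_z^\infty$ also satisfy (12). Put

$$\bar u=\max\big(u_*,\max_zu_z^\infty\big),\qquad \chi=\frac{\beta}{(1+\delta)^2(1+\rho/w)(1+2\rho\delta)}.$$

Taking $w$ large, $B/w$ large and $\delta$ small makes $\chi$ arbitrarily close to 1. We bound $\bar u$ in two steps.

*Step 1.* For $z\in\mathbb Z$, let $\bar u_z=\max(u_*,\max_{y\le z}u_y^\infty)$, and define $\bar I_r$ from this profile as in (12). Then $\bar I_r\ge I_r^\infty$. If $\bar u_z>\bar u_{z-1}$, then $\bar u_z=u_z^\infty$, and so $Q(\bar u_z)\le(1+\delta)^2/(\rho\kappa s_z^\infty)$. Hence, for every $z$,

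$$\frac{\rho\kappa\beta}w\big(G(\bar u_z)-G(\bar u_{z-1})\big)\sum_{r=z}^{z+w-1}\frac1{\bar I_r}\le(1+\delta)^2(\bar u_z-\bar u_{z-1}).$$

*Step 2.* Summing over $z$ gives

$$\kappa\beta\sum_r\frac{\bar I_r-\bar I_{r-1}}{\bar I_r}\le(1+\delta)^2(\bar u-u_*).$$

Since $1\le\bar I_r/\bar I_{r-1}\le1+\rho/w$, each summand is at least $(1+\rho/w)^{-1}\log(\bar I_r/\bar I_{r-1})$. The logarithms telescope. Using $1+2\rho\delta+x\le(1+2\rho\delta)(1+x)$ in the integral for the logarithm, we obtain

$$\chi\kappa\log\frac{1+\rho G(\bar u)}{1+\rho G(u_*)}\le\bar u-u_*.\tag{13}$$

In particular, $\Phi(\bar u)-\Phi(u_*)\le(1-\chi)\kappa\log(1+\rho)$. If $\chi\kappa>\kappa^*$, then $u_*=0$ and (13) forces $\bar u=0$. Since $u_*$ is the largest minimizer of the continuous function $\Phi$, we have proved the following.

*Lemma 2:* As $\chi\to1$, $\bar u\to u_*$. If $\chi\kappa>\kappa^*$, then $\bar u=0$ and $s_z^\infty=\beta/(1+2\rho\delta)$.

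### E. Relationship to Existing Methods

The banded variance profile comes from spatial coupling [8]–[10], and Lemma 2 is a version of the potential argument of [19]. Successive thresholding and cancellation is used for superposition codes in [20]. The value of band-edge power for delay estimation is classical; see [21] for OFDM. The lower bounds in Section V adapt the side-information argument for support recovery [5] and the van Trees inequality [22].

What is added here is the coupling along the sampling phase, which fits in a single convolution, and an error analysis for this dependent matrix with continuous delays.

## IV. OFDM Channel Estimator

### A. Algorithm

Fix $J$ such that $s_z^J\ge s_z^\infty/(1+\delta)$ for all $z$. For $t\le J$, choose thresholds $\theta_z^t$ and then a small $\eta<\min\theta_z^t/4$ such that

$$1<\rho\kappa s_z^t(\theta_z^t\pm2\eta)^2<1+\delta.\tag{14}$$

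It follows that

$$\mathbb P(|a|\le\theta_z^t)\le u_z^{t+1},\qquad \mathbb P(|a|\le\theta_z^J+2\eta)\le\bar u.\tag{15}$$

Intermediate estimates are quantized. Let $[\tau]$ be $\tau$ rounded down to a multiple of $1/\nu$, where the integer $\nu$ satisfies $\pi^2/\nu^2\le\delta/4$. Let $[a]$ quantize the real and imaginary parts of $a$ with finitely many cut points, so that $\mathbb E|a-[a]|^2\le\delta/4$. Then

$$\mathbb E\|a\varphi_\tau-[a]\varphi_{[\tau]}\|^2\le\delta\quad\text{for every }\tau.\tag{16}$$

Monotone functions are differentiable almost everywhere. We therefore choose the cut points and thresholds at points where the distribution functions of $\operatorname{Re}a$, $\operatorname{Im}a$ and $|a|$ are differentiable. A path $(a,\tau)$ then lies within $x$ of a discontinuity of the quantizers or threshold tests with probability $O(x)$.

Let $\mathcal S$ be the set of points of $[0,\tilde N)$ at distance at least $\ell$ from every boundary, and let $\mathcal G=\mathcal S\cap\lceil\ell\rceil^{-1}\mathbb Z$. Write

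$$Z_v(\tau)=\langle v,\varphi_\tau\rangle,\qquad \psi(U)=U\,\mathbf 1\{|U|\le\lambda^4\sigma\}.$$

> **Algorithm 1**
>
> Set $\hat g^0=0$. For $t=0,\dots,J$:
>
> 1. Compute the residuals $U_k=Y_k-\langle\hat g^t,X_k\rangle$.
> 2. Form $\displaystyle\zeta=\hat g^t+\sum_z\frac{\Pi_z}{s_z^t}\sum_k\frac{\psi(U_k)}{I_{r_k}^t}X_k$.
> 3. Call $\hat\tau\in\mathcal G$ a *peak* if $|Z_\zeta(\hat\tau)|>\theta^t_{z(\hat\tau)}$ and $\hat\tau$ is the leftmost maximizer of $|Z_\zeta|$ on $\mathcal G\cap[\hat\tau-\ell,\hat\tau+\ell]$.
> 4. Set $\hat g^{t+1}=\sum_{\text{peaks}}[Z_\zeta(\hat\tau)]\,\varphi_{[\hat\tau]}$.
>
> Return $\hat H=\sum_{\text{peaks}}Z_\zeta(\hat\tau)D_{\hat\tau}$ from round $J$, projected onto the ball of radius $\lambda^2\sqrt S$.

Distinct peaks of a round are more than $\ell$ apart.

### B. Complexity Analysis

Each round uses $O(\ell)$ FFTs of length $N$ and a sliding maximum over $O(N\ell)$ points. The number of rounds is fixed and $\ell\le\log N$, so the total cost is $O(N\log^2N)$ arithmetic operations.

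### C. Error Analysis

The difficulty is that $\hat g^t$ depends on the pilot and the noise. We show that, given the channel, $\hat g^t$ lies in a set of only $e^{o(S)}$ candidates. A round is analyzed for one fixed candidate, and a union bound covers them all.

#### 1) Typical Channels

Call path $p$ *regular* if $|a_p|\le\lambda$ and $\tau_p$ is at least $10\ell$ from every boundary and every other delay. Let $H^\circ$ and $g^\circ$ be the parts of $H$ and $g$ due to regular paths. By (6),

$$\frac1S\mathbb E\|H-H^\circ\|^2\le C\Big(\mathbb E[|a|^2;|a|>\lambda]+\frac\ell L+\frac{\ell S}{\tilde N}\Big),\tag{17}$$

which is negligible. Define the ideal iterates

$$\bar g^t=\sum_{p\text{ regular}}\bar c_p^{\,t}\varphi_{[\tau_p]},\qquad \bar c_p^{\,0}=0,\qquad \bar c_p^{\,t+1}=[a_p]\mathbf 1\{|a_p|>\theta^t_{z(\tau_p)}\}.$$

Call a path *borderline* if it lies within $\lambda\ell^{-2/5}$ of a discontinuity of the quantizers or threshold tests. Put $m=\lceil M/\ell^2\rceil$, and write $P_{\mathcal K}=\sum_{k\in\mathcal K}P_k$.

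*Lemma 3:* Except with negligible probability, the channel is *typical*, meaning that all of the following hold.

- (a) $\|H-H^\circ\|^2\le S\ell^{-2}$.
- (b) For each integer $j$, at most $S\ell^{-1/2}$ delays lie within $\ell$ of $j+L\mathbb Z$.
- (c) At most $S\ell^{-1/3}/2$ paths are borderline.
- (d) $\|\Pi_z(g-\bar g^t)\|^2\le(S/B)(G(u_z^t)+3\delta/2)$ for all $z$ and $t\le J$.
- (e) $\|P_{\mathcal K}\sum_pb_pD_{\tau_p+x_p}\|^2\le C\lambda^2S/\ell^2$ whenever $|\mathcal K|=m$, $|b_p|\le1$ and $|x_p|\le2$.

*Proof:* Part (a) follows from (17) and Markov's inequality. Part (b) fails with probability at most $L(2e\ell^{3/2}/L)^{S/\sqrt\ell}$. The count in (c) is binomial with mean $O(S\lambda\ell^{-2/5})$, so Chernoff's bound applies. The last two failure probabilities are negligible because $S\ge\ell$.

For (d), truncate each regular term $a_p\varphi_{\tau_p}-\bar c_p^{\,t}\varphi_{[\tau_p]}$ to the taps within $\ell$ of $\tau_p$. The truncated terms have disjoint supports, each inside its own group. By (5), the sum of the discarded tails has squared norm $o(S)$. In view of (a), it remains to bound

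$$\sum_p\mathbf 1\{z(\tau_p)=z,\ |a_p|\le\lambda\}\,\|a_p\varphi_{\tau_p}-\bar c_p^{\,t}\varphi_{[\tau_p]}\|^2.$$

The terms are independent and at most $C\lambda^2$. Their means are at most $(G(u_z^t)+\delta)/B$ by (15) and (16). Hoeffding's inequality gives (d).

For (e), let $T=\sup_v\sum_p|\langle v,D_{\tau_p}\rangle|$, the supremum being over unit vectors supported on $m$ bins. For each $v$, Parseval's identity gives $\mathbb E|\langle v,D_\tau\rangle|^2\le1/\tilde N$. Symmetrization and contraction, applied to real and imaginary parts, give

$$\mathbb ET\le\frac{2S}{\sqrt{\tilde N}}+C\,\mathbb E\max_{|\mathcal K|=m}\Big\|P_{\mathcal K}\sum_p\epsilon_pD_{\tau_p}\Big\|,$$

with independent signs $\epsilon_p$. By bounded differences, the variables $T_k=\sqrt{M/S}\,\|P_k\sum_p\epsilon_pD_{\tau_p}\|$ satisfy $\mathbb P(T_k>1+x)\le e^{-x^2/2}$. The $m$ largest $T_k^2$ sum to at most $m\lambda^2+\sum_k(T_k^2-\lambda^2)_+$, whose mean is at most $2m\lambda^2$. Thus $\mathbb ET\le C\lambda\sqrt{Sm/M}$.

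Each summand of $T$ is at most $\sqrt{m/M}\le C/\ell$. Bounded differences therefore gives $T\le C\lambda\sqrt S/\ell$, except with probability $e^{-2\lambda^2}$. This proves (e) for $x_p=0$. For general $x_p$, expand $D_{\tau_p+x_p}$ in its Taylor series. Differentiation commutes with $P_{\mathcal K}$, so the norm grows by at most a factor $e^{2\pi}$. ∎

#### 2) A Small Set of Candidates

Fix a typical channel, and let

$$\Delta_t=S\ell^{-1/3}\lambda^{25t},\qquad 0\le t\le J.$$

Let $\mathcal C_t$ consist of the vectors

$$\hat g=\sum_{p\text{ regular}}c_p\varphi_{x_p}+\sum_ic'_i\varphi_{x'_i}$$

with the following properties.

- All coefficients are zero or quantizer values, and all positions lie in $\nu^{-1}\mathbb Z\cap[0,\tilde N)$.
- We have $|x_p-\tau_p|\le2$, and $(c_p,x_p)=(\bar c_p^{\,t},[\tau_p])$ for all but at most $\Delta_t$ indices $p$.
- The second sum has at most $\Delta_t/\ell$ terms, at positions at least 1 apart.

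Counting the choices gives

$$\log|\mathcal C_t|\le\Delta_t\log\frac{CS}{\Delta_t}+\frac{\Delta_t}\ell\log\frac{C\tilde N\ell}{\Delta_t}\le C\lambda\Delta_t.\tag{18}$$

For $\hat g\in\mathcal C_t$, put $d=g-\hat g$. Call bin $k$ *heavy* if $\|P_kd\|^2>\lambda^5\sigma^2$, and *light* otherwise.

*Lemma 4:* For every $\hat g\in\mathcal C_t$ and all $z,j$,

$$\|\Pi_zd\|^2\le\frac SB\big(G(u_z^t)+2\delta\big),\qquad \|\Pi^{(j)}d\|^2\le S\ell^{-1/3},\qquad \sum_{k\text{ heavy}}\|P_kd\|^2\le\frac{C\Delta_t}\ell.$$

*Proof:* By (6), $\|\hat g-\bar g^t\|^2\le C\Delta_t=o(S)$. The first bound follows from Lemma 3(d).

Write $d=d_1+d_2$, where $d_1=\sum_{p\text{ regular}}(a_p\varphi_{\tau_p}-c_p\varphi_{x_p})$. By (6) and Lemma 3(a), $\|d_2\|^2\le C\Delta_t/\ell$. By (5) and the separation of regular paths,

$$|\langle d_1,D_j\rangle|^2\le C\lambda^2\sum_p(1+|j-\tau_p|)^{-3}.$$

Summing over a residue class and using Lemma 3(b) gives $\|\Pi^{(j)}d_1\|^2\le C\lambda^2S\ell^{-1/2}$. The second bound follows.

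By Lemma 3(e), the $m$ bins where $d_1$ is largest carry at most $C\lambda^4S/\ell^2$ of its energy. Every other bin therefore has $\|P_kd_1\|^2\le C\lambda^4S/M\le\lambda^5\sigma^2/4$. If such a bin is heavy, then $\|P_kd\|\le2\|P_kd_2\|$. The heavy bins thus carry at most $C\lambda^4S/\ell^2+4\|d_2\|^2\le C\Delta_t/\ell$. ∎

#### 3) A Concentration Result for One Round

A *cell* is a nonempty set $E=\mathcal S\cap[j,j+1)$. It lies in a single group $z(E)$. For regular $p$, define

$$|v|_p=\max_{0\le i\le2}\ \sup_{|\tau-\tau_p|\le2\ell}|Z_v^{(i)}(\tau)|.$$

The leading term of the final error will be

$$F(v)^2=\sum_{p\text{ regular}}\Big(|Z_v(\tau_p)|^2+\frac{\pi^2}{3\mu^2}\Big(\operatorname{Re}\frac{\bar a_pZ'_v(\tau_p)}{|a_p|}\Big)^2\Big).$$

*Lemma 5:* Fix a typical channel and $t\le J$. For $\hat g\in\mathcal C_t$, compute $\zeta$ by round $t$ with input $\hat g$, and put $v=\zeta-g^\circ$. Except with negligible probability, uniformly in the channel, every $\hat g\in\mathcal C_t$ satisfies

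$$\sum_{\text{cells }E}\Big(\sup_E|Z_v|-\theta^t_{z(E)}+\eta\Big)_+^2\le\lambda^{24}\Delta_t/\ell,\tag{19}$$

$$\sum_{p\text{ regular}}\big(|v|_p-2\ell^{-2/5}\big)_+^2\le\lambda^{24}\Delta_t/\ell,\tag{20}$$

$$F(v)^2\le\Big(1+\frac{\pi^2}{6\mu}+o(1)\Big)\frac{S\sigma^2}{\min_zs_z^t}.\tag{21}$$

*Proof:* Put $\Lambda=\lambda^2\Delta_t$. By (18), it suffices to treat one fixed $\hat g$ with failure probability $Ce^{-\Lambda}$. We omit the superscript $t$.

*Step 1: conditioning on the residuals.* Given $r_k$, the residual $U_k=\langle d,X_k\rangle+\xi_k$ is $\mathcal{CN}(0,\sigma_k^2)$, where $\sigma_k^2=\sigma^2+\langle C_kd,d\rangle$. Gaussian regression gives

$$X_k=\sigma_k^{-2}\,\overline{U_k}\,C_kd+\tilde X_k.$$

Given $r_k$, the vector $\tilde X_k$ is independent of $U_k$ and is centered circular Gaussian with covariance at most $C_k$. Substituting into the definition of $\zeta$ yields

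$$\zeta-g=\sum_{k,z}(\alpha_{k,z}-1)P_k\Pi_zd+\mathsf n,\tag{22}$$

where

$$\alpha_{k,z}=\frac{V_{r_k,z}}{s_zI_{r_k}}\frac{|\psi(U_k)|^2}{\sigma_k^2},\qquad \mathsf n=\sum_z\frac{\Pi_z}{s_z}\sum_k\frac{\psi(U_k)}{I_{r_k}}\tilde X_k.$$

The vectors $(\alpha_{k,z})_z$ are independent over $k$, with entries in $[0,C\lambda^8]$.

*Step 2: the first term of (22).* By (12), $V_{r_k,z}/(s_zI_{r_k})$ has mean 1. In a light bin, $\sigma_k^2\le C\lambda^5\sigma^2$, so $|\mathbb E\alpha_{k,z}-1|\le e^{-c\lambda^3}$. By Lemma 4, the heavy bins contribute a vector of squared norm at most $C\lambda^{16}\Delta_t/\ell$. What remains is

$$\mathsf b_0=\sum_{k\text{ light}}\sum_z(\alpha_{k,z}-\mathbb E\alpha_{k,z})P_k\Pi_zd.$$

By (8), Lemma 4 and Hoeffding's inequality, tap $j$ of $\mathsf b_0$ is sub-Gaussian with variance proxy

$$C\lambda^{16}\|\Pi^{(j)}d\|^2/M\le C\lambda^{16}\sigma^2\ell^{-1/3}.$$

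Summed over all $N$ taps, these proxies total $C\lambda^{16}\|d\|^2\le C\lambda^{16}S$. Let $\mathcal B$ be the convex set of vectors whose taps all have modulus at most $\sigma\ell^{-1/10}$. Integrating the tails gives

$$\mathbb E\operatorname{dist}(\mathsf b_0,\mathcal B)^2\le C\lambda^{16}S\exp(-c\ell^{2/15}/\lambda^{16}).$$

This distance is a convex, $\lambda^{5/2}\sigma$-Lipschitz function of the $\alpha_{k,z}$. By Lemma 1(ii), its square is at most $C\lambda^{21}\sigma^2\Lambda$, except with probability $2e^{-\Lambda}$. Collecting these terms and $g-g^\circ$, we obtain

$$v=\mathsf n+\mathsf b+\mathsf e,\qquad \mathsf b\in\mathcal B,\qquad \|\mathsf e\|^2\le C\lambda^{23}\Delta_t/\ell.\tag{23}$$

By (5), the taps of $\varphi_\tau^{(i)}$ have bounded $\ell_1$ norm. Hence $|Z_{\mathsf b}^{(i)}|\le C\sigma\ell^{-1/10}$ everywhere, for $i\le2$.

*Step 3: the variance of $\mathsf n$.* Given all $(r_k,U_k)$, the vector $\mathsf n$ is centered circular Gaussian with covariance at most

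$$\sum_{k,z}\gamma_{k,z}P_k\Pi_z,\qquad \gamma_{k,z}=\frac{V_{r_k,z}|\psi(U_k)|^2}{s_z^2I_{r_k}^2}\le C\lambda^8\sigma^2.\tag{24}$$

By Lemma 4 and (12),

$$\mathbb E\frac1M\sum_k\gamma_{k,z}\le\frac1R\sum_r\frac{V_{r,z}}{s_z^2I_r^2}\Big(\sigma^2+\frac1M\sum_yV_{r,y}\|\Pi_yd\|^2\Big)\le\frac1R\sum_r\frac{V_{r,z}\,\sigma^2}{s_z^2I_r}=\frac{\sigma^2}{s_z}.$$

By Hoeffding's inequality, each average exceeds its mean by at most $C\lambda^8\sigma^2\sqrt{\Lambda/M}=o(\sigma^2)$, except with probability $e^{-\Lambda}$. Condition on values of $(r_k,U_k)_k$ for which this holds for all $z$.

Apply (9) to the taps of $\varphi_\tau^{(i)}$ at distance less than $\ell$ from $\tau$. The remaining taps have norm $O(1/\ell)$ and are controlled by (24). We find $\operatorname{Var}Z_{\mathsf n}^{(i)}(\tau)\le C\sigma^2$ for all $\tau$ and $i\le3$, and

$$\operatorname{Var}Z_{\mathsf n}^{(i)}(\tau)\le(1+o(1))\|\varphi_\tau^{(i)}\|^2\sigma^2/s_{z(\tau)},\qquad \tau\in\mathcal S.\tag{25}$$

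*Step 4: the three bounds.* For $i\le2$, the expected supremum of $|Z_{\mathsf n}^{(i)}|$ on a unit interval is $O(\sigma)$, by the inequality preceding (6). Define

$$F_1(\mathsf n)^2=\sum_E\Big(\sup_E|Z_{\mathsf n}|-\theta_{z(E)}+2\eta\Big)_+^2,\qquad F_2(\mathsf n)^2=\sum_{p\text{ regular}}\big(|\mathsf n|_p-\ell^{-2/5}\big)_+^2.$$

Lemma 1(i), together with (14) and (25), gives

$$\mathbb EF_1(\mathsf n)^2\le C\tilde Ne^{-(1+c)\ell}=CSe^{-c\ell},\qquad \mathbb EF_2(\mathsf n)^2\le CS\ell e^{-c\ell^{1/5}}.$$

The real part of a circular variable carries half its variance. So (25) bounds $\mathbb EF(\mathsf n)^2$ by the right side of (21).

By (6), the functions $F_1,F_2,F$ are $C$-Lipschitz. By (24) and Lemma 1(i), each exceeds its mean by at most $C\lambda^4\sigma\sqrt\Lambda$, except with probability $e^{-\Lambda}$. Adding $\mathsf e$ changes each by at most $C\|\mathsf e\|$. Adding $\mathsf b$ is absorbed by the margins $\eta$ and $\ell^{-2/5}$ in (19) and (20), and changes $F$ by $o(\sigma\sqrt S)$. Since $\lambda^{24}\Delta_t/\ell=o(S\sigma^2)$, all three bounds follow. ∎

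#### 4) From Concentration to the MSE

Fix a typical channel, and suppose the conclusion of Lemma 5 holds for all $t\le J$. Clearly $\hat g^0\in\mathcal C_0$. Assume $\hat g^t\in\mathcal C_t$, and take $\zeta,v$ from round $t$.

*Step 1: the peak of one path.* For regular $p$, put $e_p=|v|_p+1/\ell$. By (5), the regular paths farther than $\ell/2$ from a point contribute at most $1/\ell$ to $Z_\zeta$ and to its first two derivatives at that point. Hence, for $|x|\le2\ell$,

$$Z_\zeta(\tau_p+x)=a_p\Gamma(x)+E_p(x),\qquad |E_p^{(i)}(x)|\le e_p\quad(i\le2).$$

Call $p$ *calm* if $e_p\le\eta$, and write $\theta=\theta^t_{z(\tau_p)}$. A calm path with $|a_p|\le\theta/2$ has no peak within $\ell/2$.

For a calm path with $|a_p|>\theta/2$, let $q(x)=|Z_\zeta(\tau_p+x)/a_p|^2$. Then $\|q-\Gamma^2\|_{C^2}\le Ce_p$, with $C$ independent of $\eta$. Take $\eta$ small enough. By (11), there is a fixed $x_0\le1$ such that $q''\le-\mu$ on $[-x_0,x_0]$, and outside this interval $q$ is smaller than at the grid point nearest $\tau_p$.

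Thus $q$ has a unique maximizer $x^*=O(e_p)$. The leftmost grid maximizer $\hat\tau_p$ on $[\tau_p-2\ell,\tau_p+2\ell]$ lies within $1/\ell$ of $\tau_p+x^*$. We have $q'(0)=2\operatorname{Re}(E'_p(0)/a_p)+O(e_p^2)$, and $q''=-2\mu+O(e_p)$ between $0$ and $x^*$. Writing $\hat a_p=Z_\zeta(\hat\tau_p)$, we get

$$\hat\tau_p-\tau_p=\frac1\mu\operatorname{Re}\frac{Z'_v(\tau_p)}{a_p}+O\Big(e_p^2+\frac1\ell\Big),\qquad \hat a_p-a_p=Z_v(\tau_p)+O\Big(\lambda e_p^2+\frac1\ell\Big).\tag{26}$$

The only possible peak within $\ell/2$ of $\tau_p$ is $\hat\tau_p$, and it is a peak exactly when $|\hat a_p|>\theta$. In that case we say that $p$ is *found*. Comparison with the grid point nearest $\tau_p$ shows that every calm path with $|a_p|>\theta+2\eta$ is found.

*Step 2: the other peaks.* Call all remaining peaks *stray*. At most one stray peak lies within $\ell/2$ of each regular path that is not calm, and its height is at most $\lambda+e_p$. At any other stray peak, $|Z_v|\ge|Z_\zeta|-1/\ell$, so its cell contributes at least $c(1+|Z_\zeta|^2)$ to (19). Therefore (19) and (20) give

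$$\#\{\text{stray peaks}\}+\#\{\text{regular paths that are not calm}\}\le\frac{C\lambda^{24}\Delta_t}\ell,\qquad \sum_{\text{stray}}|Z_\zeta(\hat\tau)|^2\le\frac{C\lambda^{26}\Delta_t}\ell.\tag{27}$$

*Step 3: induction.* Let $t<J$. Assign the pair $([\hat a_p],[\hat\tau_p])$ to each found path, and $(0,[\tau_p])$ to every other regular path. By (26), this equals $(\bar c_p^{\,t+1},[\tau_p])$ unless $p$ is borderline or $e_p>3\ell^{-2/5}$. By Lemma 3(c) and (20), the number of exceptions is at most

$$\Delta_0/2+C\lambda^{24}\Delta_t\ell^{-1/5}\le\Delta_{t+1}.$$

By (27), there are at most $\Delta_{t+1}/\ell$ stray peaks. Hence $\hat g^{t+1}\in\mathcal C_{t+1}$, and Steps 1 and 2 apply to round $J$.

*Step 4: the final error.* Before the final projection, split $\hat H-H$ into three parts.

The first part consists of the irregular paths, the regular paths that are not calm, and the stray peaks. By Lemma 3(a), (6) and (27), its squared norm is $o(S\sigma^2)$.

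The second part consists of the calm paths that are not found. By (7), its squared norm is at most

$$(1+o(1))\sum_p|a_p|^2\mathbf 1\{|a_p|\le\theta^J_{z(\tau_p)}+2\eta\}.$$

By (15), this sum has expectation at most $SG(\bar u)$.

The third part is the sum over found paths of

$$\hat a_pD_{\hat\tau_p}-a_pD_{\tau_p}=(\hat a_p-a_p)D_{\tau_p}+\hat a_py_pD'_{\tau_p}+\hat a_py_p^2\int_0^1(1-x)D''_{\tau_p+xy_p}\,dx,$$

where $y_p=\hat\tau_p-\tau_p=O(e_p)$. By (20),

$$\sum_{p\text{ calm}}e_p^4\le CS\ell^{-8/5}+C\lambda^{24}\Delta_J/\ell=S\ell^{-4/3+o(1)}.$$

By (6), the integral terms and the remainders in (26) therefore contribute $o(\sigma\sqrt S)$ in norm. Applying (7) to the leading terms bounds the norm of the third part by $(1+o(1))F(v)+o(\sigma\sqrt S)$.

We always have $\|H^\circ\|\le C\lambda\sqrt S$. A typical $H$ thus lies in the ball of Algorithm 1, and the projection cannot increase the error. On the exceptional events, $\|\hat H-H\|^2\le C\lambda^4S+2\|H-H^\circ\|^2$. By (17), these events contribute $o(S\sigma^2)$ to the MSE. Using (21), and averaging also over the random pilot, we obtain

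$$\big(\mathbb E\|\hat H-H\|^2\big)^{1/2}\le(1+o(1))\left[\sqrt{SG(\bar u)}+\sqrt{\Big(1+\frac{\pi^2}{6\mu}\Big)\frac{S\sigma^2}{\min_zs_z^J}}\right].\tag{28}$$

The power constraint holds with probability $1-o(1)$, so some fixed admissible pilot also satisfies (28).

The second term of (28) is $o(\sqrt S)$, and Lemma 2 makes $\bar u$ arbitrarily close to $u_*$. If $\chi\kappa>\kappa^*$, then $\bar u=0$ and $s_z^J\ge\chi$. Taking $\chi$ close to 1 and the limit of $\mu$ close to $\pi^2$, we arrive at the main result.

**Theorem 1:** *Assume (A1) and (A2), and fix $\varepsilon>0$. There are admissible pilots for which Algorithm 1 uses $O(N\log^2N)$ operations and satisfies*

$$\limsup\ \mathbb E\|\hat H-H\|^2/S\le G(u_*)+\varepsilon.$$

*If $\kappa>\kappa^*$, the design can be chosen so that*

$$\limsup\ \frac{\mathbb E\|\hat H-H\|^2}{S\sigma^2}\le\frac76+\varepsilon.$$

## V. Lower Bounds for All Pilots and Estimators

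### A. Lower Bound on the ADC Rate

Let $\mathcal E=\liminf\mathrm{MSE}^*/S$. Pass to a subsequence of pilots and estimators whose MSE, divided by $S$, tends to $\mathcal E$. Fix $u\in(0,1]$ and $b>0$.

*Step 1: the information available.* On an enlarged probability space, write $|a_p|^2=Q(\upsilon_p)$, with i.i.d. uniform $\upsilon_p$ independent of the delays and noise. Call $p$ *weak* if $\upsilon_p\le u$. Let $\Sigma$ consist of all pairs $(a_p,\upsilon_p)$ and the delays of the paths that are not weak.

Given $\Sigma$, the weak delays are independent and uniform. By (3), the conditional covariance of $AH$ has trace at most $\sum_{p\text{ weak}}|a_p|^2$, whose mean is $SG(u)$. Independence, the Gaussian entropy bound and Jensen's inequality give the mutual information bound

$$\sum_p\mathsf I(\tau_p;Y\mid\Sigma)\le\mathsf I(\tau_1,\dots,\tau_S;Y\mid\Sigma)\le M\log(1+\rho G(u)).\tag{29}$$

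*Step 2: a good estimate locates most paths.* Let $\mathcal L$ index the $\lfloor S\ell\rfloor$ largest taps of $\hat H$. Since $\mathbb E\|\hat H\|^2=O(S)$, with probability $1-o(1)$ this list contains every tap of modulus at least $b$.

Let $j_p$ be the integer nearest $\tau_p$, modulo $N$. Then $|\langle D_{\tau_p},D_{j_p}\rangle|\ge2/\pi$. The other paths contribute mean square at most $S/\tilde N$ to this tap, and one of them shares the index $j_p$ with probability at most $S/\tilde N$.

So, outside an event of probability $o(1)$, a path with $|a_p|\ge4b$ has its own tap of $H$ with modulus at least $2b$. If that tap is missing from $\mathcal L$, it costs at least $b^2$ in squared error. Hence

$$\frac1S\sum_p\mathbb P(j_p\notin\mathcal L)\le\mathbb P(|a|<4b)+\frac{\mathcal E}{b^2}+o(1).\tag{30}$$

*Step 3: the information required.* For a delay independent of $Y$, the nearest integer lies in $\mathcal L$ with probability at most $S\ell/\tilde N=e^{-(\ell-\lambda)}$. Data processing for relative entropy, conditionally on $\Sigma$, gives

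$$\mathsf I(\tau_p;Y\mid\Sigma)\ge(\ell-\lambda)\,\mathbb P(p\text{ weak},\ j_p\in\mathcal L)-\log2.$$

Sum over $p$, divide by $S\ell$, and use (29) and (30). This proves the following.

**Theorem 2:** *Assume (A1) and (A2). For all $u\in(0,1]$ and $b>0$,*

$$\liminf\frac{\mathrm{MSE}^*}S\ge b^2\Big(u-\kappa\log(1+\rho G(u))-\mathbb P(|a|<4b)\Big).$$

*In particular, the left side is positive whenever $\kappa<\kappa^*$.*

The only property of $A$ used was $\mathbb E\|AD_\tau\|^2\le1$. Thus no nonadaptive linear front end with the same sample count and SNR has a lower threshold.

### B. Cramér-Rao Lower Bound

Suppose that the gain law has a $C^1$ density on $\mathbb C$. Index the real parameters $\operatorname{Re}a_p$, $\operatorname{Im}a_p$, $\tau_p$ by $\iota=(p,1),(p,2),(p,3)$.

*Step 1: test vectors.* Let $\Omega$ multiply subcarrier $f$ by $\omega(f/N)$, where $\omega\in C_c^\infty(-\frac12,\frac12)$ is even and $0\le\omega\le1$. Let $h_p=h(a_p,\tau_p/\tilde N)$, where $0\le h\le1$ is a fixed smooth cutoff. Its support is a compact subset of the region where $a\ne0$, the gain density is positive, and $0<\tau/\tilde N<1$. Put

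$$v_{p,1}=h_p\Omega D_{\tau_p},\qquad v_{p,2}=\mathrm ih_p\Omega D_{\tau_p},\qquad v_{p,3}=\frac{h_pa_p}{\pi^2|a_p|^2}\Omega D'_{\tau_p}.$$

Let $\mathfrak p$ be the joint density of the parameters and $Y$, and let $T=\mathfrak p^{-1}\sum_\iota\partial_\iota(\mathfrak pv_\iota)$. For any estimator of finite MSE, integration by parts gives

$$\mathbb E\operatorname{Re}\langle\hat H-H,T\rangle=\sum_\iota\mathbb E\operatorname{Re}\langle\partial_\iota H,v_\iota\rangle=S\,\mathbb Eh_1\Big(2\int\omega+4\int x^2\omega+o(1)\Big).\tag{31}$$

As the cutoffs approach 1, the coefficient of $S$ approaches $7/3$.

*Step 2: the norm of $T$.* The part of $T$ that does not differentiate the likelihood is a sum of $S$ independent, bounded, centered vectors. The likelihood scores have conditional mean zero and covariance

$$\mathcal J_{\iota\iota'}=2\sigma^{-2}\operatorname{Re}\langle A\partial_\iota H,A\partial_{\iota'}H\rangle.$$

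Therefore

$$\mathbb E\|T\|^2=O(S)+\sum_{\iota,\iota'}\mathbb E\big[\mathcal J_{\iota\iota'}\operatorname{Re}\langle v_\iota,v_{\iota'}\rangle\big].$$

Since $\omega$ is even, the three vectors of one path are orthogonal for the real inner product. For different paths, use $|\mathcal J_{\iota\iota'}|\le(\mathcal J_{\iota\iota}+\mathcal J_{\iota'\iota'})/2$. By (5), averaging $|\langle v_\iota,v_{\iota'}\rangle|$ over either delay gives $O(1/\tilde N)$. These terms total $O(S^2/(\tilde N\sigma^2))=o(S/\sigma^2)$.

For the diagonal terms, use (3) and $\|D'_\tau\|^2\to\pi^2/3$. We get

$$\mathbb E\|T\|^2\le\frac{2S}{\sigma^2}\Big(\frac73+o(1)\Big).\tag{32}$$

*Step 3.* Apply the Cauchy-Schwarz inequality to (31) and (32), and then let the cutoffs approach 1. The resulting constant is $(7/3)^2/(14/3)=7/6$.

If $|\mathbf X(f)|=1$ for all $f$, then (3) gives $\mathbb E\|AD'_\tau\|^2\to\pi^2/3$. Tripling $v_{p,3}$ replaces $7/3$ by 3 in both (31) and (32). We have thus shown:

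**Theorem 3:** *Assume (A1), (A2), and that the gains have a $C^1$ density. Then $\mathrm{MSE}^*\ge(7/6-o(1))S\sigma^2$. With unit-amplitude pilots, every estimator has MSE at least $(3/2-o(1))S\sigma^2$.*

### C. The Sharp Threshold

**Corollary 1:** *Assume (A1) and (A2).*

*(i) If $\kappa<\kappa^*$, then $\mathrm{MSE}^*/S$ stays bounded away from zero. If $\kappa>\kappa^*$, it tends to zero. In the latter case, if the gains have a $C^1$ density, then*

$$\mathrm{MSE}^*=\Big(\frac76+o(1)\Big)S\sigma^2.$$

*(ii) For any gain law in (A1), including Rayleigh fading, let $\kappa=\gamma/\log\rho$ with $\gamma>0$ fixed. Take the limit in (A2) first and then let $\rho\to\infty$. If $\gamma>1$, then $\limsup\mathrm{MSE}^*/S$ tends to zero. If $\gamma<1$, then $\liminf\mathrm{MSE}^*/S$ stays bounded away from zero.*

*Proof:* Part (i) combines Theorems 1–3. For (ii), let $\gamma>1$ and fix $u_0>0$. For large $\rho$, we have $\kappa\log(1+\rho G(u_0))>1$. Then $\Phi>0=\Phi(0)$ on $[u_0,1]$, so $u_*<u_0$, and Theorem 1 applies. If $\gamma<1$, use Theorem 2 with $u=1$ and a fixed $b$ such that $\mathbb P(|a|<4b)<(1-\gamma)/2$. ∎

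## VI. Conclusions

For sparse channels with uniform continuous delays and gains bounded away from zero, one pilot symbol and a uniform slow ADC reach the best sample threshold available to any nonadaptive linear front end. Above that threshold, a near-linear-time estimator comes within a factor $7/6+\varepsilon$ of the known-delay benchmark $S\sigma^2$. For gains with a $C^1$ density, no pilot and estimator can do better.

The results are asymptotic and assume a known gain law and a fixed SNR. The design constants depend on the gap to the threshold, and we make no claim about performance at the sizes simulated in [1]. For Rayleigh fading at a fixed SNR, our upper and lower bounds do not coincide, and the exact optimal error remains open.
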